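# Average capacity and the entanglement change of random states under unitary gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average capacity of entanglement of a random bipartite pure state is known exactly. We show that it governs how much a fixed unitary gate changes the entanglement entropy of such a state. For subsystem dimensions $2\le m\le n$, the mean square entangling rate of any Hamiltonian is an explicit multiple of the average capacity. Over the Hilbert-Schmidt ensemble, we express the mean square entropy change under an arbitrary gate through two operator Schmidt spectra. The relative error vanishes as $n\to\infty$, uniformly in $m$ and in the gate. In this limit, the ratio of the mean square change to the normalized entangling power has infimum twice the entropy variance and supremum the average capacity divided by $mn+1$. For $m=2$ the upper bound holds at every $n$. The change is asymptotically Gaussian whenever $m^2$ times the entangling power diverges.

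*Keywords*: quantum entanglement, entanglement capacity, entangling power, operator entanglement, Hilbert-Schmidt ensemble, random matrix theory

## 1. Introduction

The entanglement of a single random pure state is well understood. The mean [1] and variance [2, 3] of its von Neumann entropy are known exactly. For the capacity of entanglement [4], following partial results in [5, 6], Wei [7] computed the average over the Hilbert-Schmidt and Bures-Hall ensembles. For subsystems of nearly equal dimension he obtained the limits $\pi^2/3-11/4$ and $\pi^2/6-1$.

Much less is known about the joint behavior of the entropies before and after a given gate. The distribution of their difference was studied numerically in small dimensions by Batle *et al* [8]. The entangling power [9–11] is exactly computable, but it concerns the linear entropy produced from product states. For Hamiltonians, the largest entangling rate of a state is set by the square root of its capacity [12, 13]. Hutter and Wehner [14] bounded the rates of most states when one subsystem is much larger than the other. Temporal fluctuations of the entropy in integrable models were related to a mean square gradient in [15].

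In this work we ask whether the average capacity determines how much a gate can change the entanglement of a typical state. The answer is affirmative, exactly for infinitesimal gates and asymptotically for all gates. We find one power series whose value at $1$ gives the limiting entropy variance and whose derivative at $1$ gives the limiting average capacity. Evaluated on the operator Schmidt spectra of a gate, it gives the mean square entropy change. Wei's constant $\pi^2/3-11/4$ thereby becomes the best constant in an asymptotic inequality over all gates.

The derivation uses the known fact that Chebyshev polynomials diagonalize Wishart fluctuations [16, 17]. The dominance of dihedral pairings appears in the work of Schenker and Schulz-Baldes [18] on matrices with sparsely dependent entries. Gaussian matrices with a fixed number of correlated blocks are treated in [19]. A general gate satisfies neither restriction. It may also be arbitrarily close to the identity, so that a relative error estimate is required.

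Section 2 sets up the problem and states the results. They are proved in section 3, and open points are discussed in section 4. Appendix A lists the standard facts that we use.

## 2. Problem formulation and main results

Let subsystems $A$ and $B$ have dimensions $2\le m\le n$, and put $d=mn$ and $c=m/n$. We identify a unit vector $\psi\in\mathbb C^m\otimes\mathbb C^n$ with an $m\times n$ matrix, so that $\rho_A=\psi\psi^\dagger$. Its entropy and capacity are

$$S=-\operatorname{tr}(\rho_A\ln\rho_A),\qquad C=\operatorname{tr}(\rho_A\ln^2\rho_A)-S^2. \tag{1}$$

Unless stated otherwise, $\psi$ is uniform on the unit sphere, so $\rho_A$ follows the Hilbert-Schmidt ensemble. A *gate* is any unitary $U$ on $\mathbb C^m\otimes\mathbb C^n$. For a function $f$ we write

$$\Delta_Uf(\psi)=f(U\psi)-f(\psi). \tag{2}$$

Since $U\psi$ is again uniform, $\Delta_US$ has mean zero.

Two rearrangements of the unit tensor $u=U/\sqrt d$ are relevant:

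$$R_{ij,ab}=u_{ia,jb},\qquad \tilde R_{ib,ja}=u_{ia,jb}. \tag{3}$$

Here $i,j$ refer to $A$ and $a,b$ refer to $B$. The density matrix $\sigma=RR^\dagger$ carries the operator Schmidt spectrum of $U$. The density matrix $\tilde\sigma=\tilde R\tilde R^\dagger$ carries that of $U$ followed by an exchange of the outputs. For $k\ge2$ define

$$p_k=\operatorname{tr}\sigma^k,\qquad q_k=\operatorname{tr}\tilde\sigma^k,\qquad \epsilon_k=1+d^{1-k}-p_k-q_k. \tag{4}$$

The entangling power is the mean linear entropy that $U$ produces from a uniformly random product state. Normalized to have Haar average $\int e(U)\,\mathrm dU=1$, it equals [9–11]

$$e(U)=\frac{\epsilon_2}{\kappa},\qquad \kappa=\frac{(m^2-1)(n^2-1)}{d(d+1)}. \tag{5}$$

For $e(U)>0$ we consider the ratio

$$Q(U)=\frac{\mathbb E[(\Delta_US)^2]}{e(U)}. \tag{6}$$

For a Hamiltonian $H$, let $H_{\rm int}$ be its orthogonal projection onto the operators with both partial traces zero. Let $\partial_Hf(\psi)$ be the derivative of $f(\mathrm e^{-\mathrm itH}\psi)$ at $t=0$. We begin with the results that are exact in finite dimensions.

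**Proposition 1.** *(a) If the law of $\psi$ is any law invariant under local unitaries, then for every $H$,*

$$\mathbb E[(\partial_HS)^2]=\frac{2\operatorname{tr}H_{\rm int}^2}{(m^2-1)(n^2-1)}\,\mathbb E[C]. \tag{7}$$

*(b) For uniform $\psi$ and $H_{\rm int}\neq0$,*

$$\lim_{t\to0}Q(\mathrm e^{-\mathrm itH})=\frac{\mathbb E[C]}{d+1}. \tag{8}$$

*(c) For uniform $\psi$, $m=2$, every $n\ge2$ and every gate,*

$$\mathbb E[(\Delta_US)^2]\le\frac{\mathbb E[C]}{d+1}\,e(U). \tag{9}$$

The proof is in section 3.1. Part (a) covers both ensembles of [7], with Haar distributed Schmidt bases, so the formulas derived there make (7) explicit. For two qubits they give $\mathbb E[C]=\pi^2/30$, and the best constant in (9) is $\pi^2/150$.

To treat general gates, we introduce the series

$$\Phi_c(x)=\sum_{k\ge2}w_k(c)\,x^k,\qquad w_k(c)=\frac{c^{k-1}}{k}\left(\frac1{k-1}-\frac c{k+1}\right)^2. \tag{10}$$

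Partial fractions give

$$\Phi_c(1)=\frac{c(2-c)}4,\qquad \Phi_c'(1)=2\operatorname{Li}_2(c)-\frac{1-c^2}{c}\ln(1-c)-1-\frac{c(c+6)}4, \tag{11}$$

and, for equal dimensions,

$$\Phi_1(x)=3-\frac{11}4x+\frac{2(1-x)^2}{x}\ln(1-x)-\frac{1-x^2}{x}\operatorname{Li}_2(x). \tag{12}$$

Our main result is the following.

**Proposition 2.** *As $n\to\infty$, uniformly in $2\le m\le n$ and in the gate $U$,*

$$\mathbb E[(\Delta_US)^2]=(1+o(1))\,\frac2d\sum_{k\ge2}w_k(c)\,\epsilon_k. \tag{13}$$

*The sum equals $\Phi_c(1)+d\,\Phi_c(1/d)-\operatorname{tr}\Phi_c(\sigma)-\operatorname{tr}\Phi_c(\tilde\sigma)$.*

The proof occupies sections 3.2–3.4. Since the error is relative, (13) also applies to arbitrarily weak gates. This allows us to optimize over $U$.

**Corollary 1.** *As $n\to\infty$, uniformly in $2\le m\le n$,*

$$\inf_UQ(U)\sim2\,\mathbb V[S]\sim\frac{2\kappa}d\Phi_c(1),\qquad \sup_UQ(U)\sim\frac{\mathbb E[C]}{d+1}\sim\frac\kappa d\Phi_c'(1), \tag{14}$$

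*where $\mathbb V$ denotes the variance and $\sim$ means that the ratio tends to one. If in addition $m/n\to1$, then*

$$d\inf_UQ(U)\to\frac12,\qquad d\sup_UQ(U)\to\frac{\pi^2}3-\frac{11}4\approx0.5399. \tag{15}$$

The entangling power is defined on product states, which are far from typical. By (15), it nevertheless fixes the mean square entropy change of typical states asymptotically to within eight percent.

**Remark 1.** If $n\to\infty$ with $c$ bounded away from zero, (13) and (14) give

$$d\,\operatorname{Cov}\big(S(\psi),S(U\psi)\big)=\operatorname{tr}\Phi_c(\sigma)+\operatorname{tr}\Phi_c(\tilde\sigma)+o(1). \tag{16}$$

With $U=\mathrm e^{-\mathrm itH}$, this is the autocorrelation of the fluctuations around the Page value, uniformly in $H$ and $t$. As an example, let $m=n$ be even and apply one CNOT gate across the cut. Then $\sigma$ has nonzero eigenvalues $1/2,1/2$, and $\tilde\sigma=I/d$. The correlation coefficient of the two entropies tends to

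$$8\Phi_1(1/2)=13-\pi^2-8\ln2+6\ln^22\approx0.468 .$$

The limiting distribution is given by the last result.

**Proposition 3.** *Along any sequence of dimensions and gates with $m^2e(U)\to\infty$, the variable $\Delta_US/\sqrt{\mathbb E[(\Delta_US)^2]}$ converges in distribution to a standard Gaussian.*

Corollary 1 and proposition 3 are proved in section 3.5.

## 3. Derivation of the entropy change formulas

We first relate the capacity to infinitesimal gates. We then bound the effect of any gate on any invariant function, compute its effect on Wick polynomials, and combine the two estimates.

A function is called *invariant* if it is unchanged by local unitaries. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The operator and trace norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm tr}$. Gradients refer to the real inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. Throughout, $X$ is an $m\times n$ matrix of independent standard complex Gaussians, so $\psi=X/|X|$ is uniform and independent of $|X|$. Gates act on $X$ as a vector in $\mathbb C^d$.

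### 3.1. Capacity and entangling rate

**Lemma 1.** *Let $f$ be a real invariant $C^1$ function on $\mathbb C^d$, and let $g_\perp$ be the component of $\nabla f(x)$ orthogonal to $x$. The Haar average over local unitaries $L$ satisfies*

$$\int(\partial_Hf(Lx))^2\,\mathrm dL=\frac{|x|^2|g_\perp|^2\operatorname{tr}H_{\rm int}^2}{2(m^2-1)(n^2-1)}. \tag{17}$$

*Proof.* Phase invariance makes $\langle x,\nabla f(x)\rangle$ real. Hence $\partial_Hf(x)=\operatorname{tr}(HM)$, where

$$M=\tfrac{\mathrm i}2\big(|g_\perp\rangle\langle x|-|x\rangle\langle g_\perp|\big),\qquad \operatorname{tr}M^2=\tfrac12|x|^2|g_\perp|^2 .$$

By invariance, $M$ is orthogonal to all local Hamiltonians, and $\partial_Hf(Lx)=\operatorname{tr}(H_{\rm int}LML^\dagger)$. The operators with vanishing partial traces form the tensor product of the two adjoint representations. This is an irreducible representation of the local unitary group, of dimension $(m^2-1)(n^2-1)$. Schur orthogonality gives (17). ∎

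The function $-\operatorname{tr}(xx^\dagger\ln xx^\dagger)$ is $C^1$, being the trace of a $C^1$ function of the Hermitian dilation of $x$. Its gradient at $\psi$ is $-2(\ln\rho_A+1)\psi$. The gradient on the sphere therefore satisfies $|\nabla S|^2=4C$, which is the identity underlying the rate bound of [12]. Lemma 1 now proves part (a) of proposition 1.

For the other parts we use the purity $P=\operatorname{tr}\rho_A^2$. The exact case $k=2$ of lemma 4 below, together with (22), shows that $\mathbb E[(\Delta_UP)^2]$ is proportional to $\epsilon_2$. Averaging over $U$ fixes the constant:

$$\mathbb E[(\Delta_UP)^2]=2\,\mathbb V[P]\,e(U). \tag{18}$$

The only invariant quadratic forms are multiples of $|x|^2$. Hence $P-\mathbb E[P]$ is a spherical harmonic of degree four on the sphere in $\mathbb R^{2d}$, with Laplace eigenvalue $8(d+1)$. In particular, $\mathbb E|\nabla P|^2=8(d+1)\mathbb V[P]$. By (17), (18) and dominated convergence,

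$$\lim_{t\to0}Q(\mathrm e^{-\mathrm itH})=2\,\mathbb V[P]\,\frac{\mathbb E|\nabla S|^2}{\mathbb E|\nabla P|^2}=\frac{\mathbb E[C]}{d+1},$$

which is part (b).

Part (c) uses a linear regression property, as in Stein's method of exchangeable pairs. The average of $P(UL\psi)$ over $L$ is an invariant form of bidegree $(2,2)$, so it is an affine function of $P$ on the sphere. By (18) its slope is $1-e(U)$, and the same slope occurs for $U^\dagger$. For every invariant Lipschitz function $G$, it follows that

$$\mathbb E[\Delta_UP\,\Delta_UG]=2e(U)\operatorname{Cov}(P,G)=\frac{e(U)}{4(d+1)}\,\mathbb E[\nabla P\cdot\nabla G].$$

When $m=2$ we have $S=s(P)$, with $s'(P)=-\operatorname{artanh}(b)/b$ and $b=\sqrt{2P-1}$. Take $G=\int_{1/2}^Ps'(y)^2\,\mathrm dy$. This function is Lipschitz, since $|\nabla G|=2|s'(P)|\sqrt C$ and $C=(1-b^2)\operatorname{artanh}^2b$. The Cauchy-Schwarz inequality gives $(\Delta_US)^2\le\Delta_UP\,\Delta_UG$, while $\nabla P\cdot\nabla G=4C$. This proves (9) and completes the proof of proposition 1.

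### 3.2. A uniform bound for all gates

Set

$$\theta=\min(1-p_2,\,1-q_2).$$

Call $U$ *direct* if $p_2\ge q_2$, and *crossed* otherwise. For a direct gate put $v=u$. For a crossed gate let $v$ be $u$ with its two outputs exchanged, so that it maps into $\mathbb C^n\otimes\mathbb C^m$. The exchange interchanges $p_k$ and $q_k$. Thus $p_2(v)=1-\theta$ in both cases.

We will use the following inequality for nonnegative numbers with $\sum_iz_i\le1$:

$$1-\sum_iz_i^2\;\le\;1-\sum_iz_i^k\;\le\;\frac k2\Big(1-\sum_iz_i^2\Big). \tag{19}$$

For the upper bound, arrange on a circle $k$ independent samples from a law whose atoms have masses $z_i$. If the samples are not all equal, at least two neighboring pairs differ.

**Lemma 2.** *(a) We have $(1-c)\theta\le\epsilon_2\le\theta$ and $|\epsilon_k|\le k^2\theta$. For a crossed gate, $1-c\le\theta$.*

*(b) There are partial isometries $V_1,V_2$ of maximal rank such that $v_0=V_1\otimes V_2/|V_1\otimes V_2|$ has real overlap $\langle v_0,v\rangle\ge1-\theta$. In particular, $|v-v_0|^2\le2\theta$.*

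*Proof.* Let $\{h_\alpha\}$ and $\{h'_\beta\}$ be bases of the traceless Hermitian operators acting on $A$ alone and on $B$ alone. Take them orthonormal for $(x,y)=\operatorname{tr}(xy)/d$. Expanding $\sigma$ and $\tilde\sigma$ in product bases gives, cf. [20],

$$m^2p_2-1=\sum_{\alpha,\alpha'}(U^\dagger h_\alpha U,h_{\alpha'})^2,\qquad dq_2-1=\sum_{\alpha,\beta}(U^\dagger h_\alpha U,h'_\beta)^2 .$$

By Bessel's inequality, these two nonnegative quantities sum to at most $m^2-1$. Therefore

$$0\le q_2-\frac1d\le c(1-p_2),\qquad 0\le p_2-\frac1{m^2}\le1-\frac{q_2}c\le 1-q_2. \tag{20}$$

This gives the bounds on $\epsilon_2$. It also gives $q_2\le c$, so $1-c\le\theta$ for a crossed gate.

For a probability vector $z$ of length $N$, Taylor's theorem at $1/N$ yields

$$0\le\sum_iz_i^k-N^{1-k}\le\binom k2\Big(\sum_iz_i^2-\frac1N\Big).$$

For a direct gate, (19) and (20) now give $0\le1-p_k\le k\theta/2$ and $0\le q_k-d^{1-k}\le\binom k2\theta$. For a crossed gate they give $0\le1-q_k\le k\theta/2$ and $0\le p_k-d^{1-k}\le\binom k2\theta+k(1-c)$. Part (a) follows.

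Let $\sqrt x\,Z_1\otimes Z_2$ be a term of the operator Schmidt decomposition of $u$ or $v$, with $|Z_1|=|Z_2|=1$. Contracting the tensor with $\bar Z_1$ gives $\sqrt xZ_2$. The tensor has operator norm $d^{-1/2}$, so a singular value decomposition of $Z_1$ gives the first of the two symmetric bounds

$$\sqrt{xd}\,\|Z_2\|_{\rm op}\le\|Z_1\|_{\rm tr},\qquad \sqrt{xd}\,\|Z_1\|_{\rm op}\le\|Z_2\|_{\rm tr}. \tag{21}$$

Take the leading term of $v$, for which $x\ge p_2(v)=1-\theta$. Let $V_1$ be a polar factor of $Z_1$ of maximal rank, and let $V_2=Z_2/\|Z_2\|_{\rm op}$. Then

$$\langle V_1\otimes V_2,v\rangle=\frac{\sqrt x\,\|Z_1\|_{\rm tr}}{\|Z_2\|_{\rm op}}\ge x\sqrt d .$$

Among contractions $V_2$, the real part of this overlap is maximized at an extreme point, which is a partial isometry of maximal rank. At a maximizer the overlap is real. Since $|V_1\otimes V_2|\le\sqrt d$, part (b) follows. ∎

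**Lemma 3.** *Every real invariant $C^1$ function $h(X)$ with $\nabla h\in L^4$ satisfies*

$$\|\Delta_Uh\|_2\le6\sqrt\theta\,\|\nabla h\|_4 .$$

*Proof.* We have $\mathbb E|X|^4=d(d+1)$ and $(m^2-1)(n^2-1)\ge9d^2/16$. Lemma 1 and the Cauchy-Schwarz inequality thus give $\|\partial_Hh\|_2\le d^{-1/2}|H|\,\|\nabla h\|_4$.

For any gate $U_0$, write $U=\mathrm e^{-\mathrm iH}U_0$ with $|H|\le\frac\pi2|U-U_0|$. The law of $X$ is preserved along the path $\mathrm e^{-\mathrm itH}U_0$, so

$$\|h(UX)-h(U_0X)\|_2\le\frac{\pi}{2\sqrt d}\,|U-U_0|\,\|\nabla h\|_4 .$$

For a direct gate, take the local unitary $U_0=V_1\otimes V_2$ of lemma 2. Then $h(U_0X)=h(X)$ and $|U-U_0|/\sqrt d\le\sqrt{2\theta}$, which suffices.

For a crossed gate, write $X=(X_1,X_2)$ with $X_1$ square. Multiplying $U$ by local unitaries changes neither side of the claim. We may therefore assume that $v_0$, with its outputs exchanged back, is the map $X\mapsto(X_1^T,0)/m$. Take $U_0X=(X_1^T,X_2)$. The overlap of this map with $U_0/\sqrt d$ is $\sqrt c$, so

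$$|U-U_0|/\sqrt d\le\sqrt{2\theta}+\sqrt{2(1-\sqrt c)}\le2\sqrt{2\theta}.$$

The function $\bar h=\mathbb E[h\mid X_1]$ depends only on the singular values of $X_1$, so it is unchanged by $U_0$. The Poincaré inequality in $X_2$ and the exchangeability of the columns give $\|h-\bar h\|_2^2\le\frac{1-c}2\|\nabla h\|_2^2$. Hence

$$\|\Delta_{U_0}h\|_2\le2\|h-\bar h\|_2\le\sqrt{2\theta}\,\|\nabla h\|_4 .$$

The total constant is $(\pi+1)\sqrt2<6$. ∎

### 3.3. Wick polynomials and operator Schmidt spectra

Let $Y_k$ be the projection of $d^{-k/2}\operatorname{tr}(XX^\dagger)^k$ onto the Wiener chaos of order $2k$. These functions are invariant, and the variables $\Delta_UY_k$ are mutually orthogonal by (A1). In particular, $Y_1=(|X|^2-d)/\sqrt d$ has unit variance, $\Delta_UY_1=0$, and

$$\operatorname{tr}(XX^\dagger)^2=d\,Y_2+(m+n)(2|X|^2-d). \tag{22}$$

**Lemma 4.** *Fix $k\ge2$. As $m\to\infty$, uniformly in $n\ge m$ and $U$, we have $\mathbb E[Y_k^2]\to k$ and*

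$$\mathbb E[(\Delta_UY_k)^2]=2k\,\epsilon_k+o(\theta). \tag{23}$$

*For $k=2$ the error is zero in all dimensions. If $m\to\infty$ and $\theta\to0$, then $\epsilon_k=k\theta/2+o(\theta)$.*

*Proof.* Transposing $UX$ does not change its singular values, so we may work with $v$ in place of $u$. Wick's formula gives

$$\mathbb E[Y_k(UX)Y_k(X)]=\sum_\pi D_\pi(v).$$

The sum runs over the $(k!)^2$ pairings of the factors of one trace with the oppositely conjugated factors of the other. Each $D_\pi(v)$ is a closed tensor network on $2k$ vertices, half carrying $v$ and half carrying $\bar v$. The output indices are contracted along one cycle through all vertices, and the input indices along another. On each cycle, edges alternately carry the first and the second tensor index. There are three types of pairing.

- **Type I.** The two cycles have the same edges with the same labels. There are $k$ such pairings, each of value $p_k(v)$.
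- **Type II.** The two cycles have the same edges with opposite labels. There are $k$ such pairings, each of value $q_k(v)$.
- **Type III.** The edge sets differ. Each cycle then has an edge missing from the other, so at least two pairs of vertices are joined by exactly one edge.

With $\iota=I/\sqrt d$ we have

$$\mathbb E[(\Delta_UY_k)^2]=2\sum_\pi\big(D_\pi(\iota)-D_\pi(v)\big).$$

Types I and II contribute exactly $2k\epsilon_k$. Type III does not occur for $k=2$.

Merging two tensors along all their common indices gives a tensor whose norm is at most the product of their norms. A closed network without self-loops is therefore bounded by the product of the norms at its vertices. By unitarity, $v$ has operator norm at most $m^{-1/2}$ as a matrix from any one index to the other three. The same holds for $v_0$. If such a tensor is joined to another vertex by exactly one edge, merging that pair first gains a factor $m^{-1/2}$. Hence

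$$|D_\pi(v)|\le m^{-1/2}\qquad\text{for type III}. \tag{24}$$

Applied to the identity gate, this proves $\mathbb E[Y_k^2]\to k$.

To obtain a relative error, we show that for types II and III,

$$D_\pi(v)-D_\pi(\iota)=O_k\big(\theta m^{-1/2}+\theta^{3/2}\big). \tag{25}$$

Write $v=v_0+E$, so that $|E|^2\le2\theta$ and $\langle v_0,E\rangle=-|E|^2/2$. Expand $D_\pi(v)$ according to the number of vertices carrying $E$ or $\bar E$.

*No such vertex.* The network splits into $\ell_1$ loops of $V_1$ and $\ell_2$ loops of $V_2$. Here $\ell_1,\ell_2\le k$, and both equal $k$ only for type I. If $r_1,r_2\ge m$ are the ranks of $V_1,V_2$, then

$$D_\pi(v_0)=r_1^{\ell_1-k}r_2^{\ell_2-k}\le\frac1m,\qquad D_\pi(\iota)=m^{\ell_1-k}n^{\ell_2-k}.$$

These agree for a direct gate. For a crossed gate $r_1=r_2=m$, and they differ by at most $k(1-c)/m\le k\theta/m$.

*One vertex.* Since $V_jV_j^\dagger V_j=V_j$, each term equals $D_\pi(v_0)\langle v_0,E\rangle=O(\theta/m)$.

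*Two vertices.* For type III, one of the two singly joined pairs contains a vertex carrying $v_0$ or $\bar v_0$. The term is then at most $m^{-1/2}|E|^2$ in modulus. For type II, the term is the trace of a product of $2k\ge4$ matrices, rearranged as in $\tilde R$. Two of them have Euclidean norm $|E|$, and the others have operator norm at most $1/m$. The term is then at most $|E|^2/m$.

*Three or more vertices.* Each term is $O_k(|E|^3)$.

This proves (25). For type III, use (24) when $\theta\ge m^{-1/3}$ and (25) otherwise. The error in (23) is then $O_k(\theta m^{-1/6})$.

Finally, suppose that $\theta\to0$. For type II, (25) gives $\epsilon_k=1-p_k(v)+o(\theta)$. The largest operator Schmidt weight of $v$ is $1-\eta$ with $\eta\le\theta$, so $1-p_k(v)=k\eta+O_k(\eta^2)$. Comparison with $k=2$ gives $\eta=\theta/2+O(\theta^2)$, which proves the last claim. ∎

The next lemma rests on the fact that the large eigenvalues of $\sigma$ and $\tilde\sigma$ together have asymptotic mass at most one.

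**Lemma 5.** *Fix $k\ge2$. As $m\to\infty$, uniformly in $n\ge m$ and $U$,*

$$\epsilon_2\ge\frac\theta2-o(\theta),\qquad \epsilon_2-o(\theta)\le\epsilon_k\le\frac k2\epsilon_2+o(\theta).$$

*Proof.* It suffices to consider sequences along which $\theta\to\theta_0$. If $\theta_0=0$, the claim follows from lemma 4.

Let $\theta_0>0$. Pass to a subsequence along which the decreasingly ordered eigenvalues of $\sigma$ and $\tilde\sigma$ converge, to $(x_i)$ and $(y_j)$ respectively. The $i$th eigenvalue is at most $1/i$, so dominated convergence gives

$$\epsilon_k\to1-\sum_ix_i^k-\sum_jy_j^k .$$

Let $Z_1\otimes Z_2$ be a normalized Schmidt term of $R$, with weight $x$. Under the second rearrangement in (3) it becomes $Z_1\otimes Z_2^T$. By (21), together with $\|Z_1\|_{\rm tr}\|Z_2\|_{\rm tr}\le\sqrt d$, this matrix has operator norm at most $1/(x\sqrt d)$. The same number therefore bounds its overlap with any normalized Schmidt term of $\tilde R$.

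Thus any finite collection of Schmidt terms of $R$ and $\tilde R$ with positive limiting weights is asymptotically orthonormal. Bessel's inequality for the unit tensor $u$ gives $\sum_ix_i+\sum_jy_j\le1$. Applying (19) to the combined list proves the bounds on $\epsilon_k$. Every member of the list is at most $\sqrt{1-\theta_0}$, so $\lim\epsilon_2\ge1-\sqrt{1-\theta_0}\ge\theta_0/2$. ∎

### 3.4. Entropy change over the Hilbert-Schmidt ensemble

We now prove proposition 2. As in [1, 3, 7], we pass to the Wishart matrix $W=XX^\dagger/n$ and put $T=\operatorname{tr}(W\ln W)$. The trace $r=\operatorname{tr}W$ is unchanged by $U$ and independent of $\psi$, and $T=r\ln r-rS$. Hence

$$\Delta_UT=-r\,\Delta_US,\qquad \mathbb E[(\Delta_UT)^2]=c(d+1)\,\mathbb E[(\Delta_US)^2]. \tag{26}$$

It remains to show that

$$\mathbb E[(\Delta_UT)^2]=(1+o(1))\,2c\sum_{k\ge2}w_k(c)\,\epsilon_k. \tag{27}$$

If $\theta=0$, both sides vanish by lemmas 2 and 3. For uniformity, it therefore suffices to treat an arbitrary sequence with $n\to\infty$, $\theta>0$ and $c\to c_0\in[0,1]$. We will use the identity

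$$|\nabla\operatorname{tr}g(W)|^2=\frac4n\operatorname{tr}\big(Wg'(W)^2\big). \tag{28}$$

**The case $c_0>0$.** Put $x=1+c_0+2\sqrt{c_0}\cos t$, and define polynomials by $\Gamma_k(x)=2\cos kt$. Multiplying the Fourier series of $\ln x=\ln|1+\sqrt{c_0}\,\mathrm e^{\mathrm it}|^2$ by $x$ gives $x\ln x=\text{const}+\sum_{k\ge1}a_k\Gamma_k(x)$. For $k\ge2$,

$$a_k=\frac{(-1)^kc_0^{k/2}}k\left(\frac1{k-1}-\frac{c_0}{k+1}\right),\qquad ka_k^2=c_0\,w_k(c_0).$$

Since $c^{(k-1)/2}(1-c)\le2/(k+1)$, we have for all $0<c\le1$

$$w_k(c)\le\frac{16}{k(k^2-1)^2}. \tag{29}$$

Let $g$ be a polynomial plus a multiple of $x\ln x$, with coefficients $b_k$ in the basis $\Gamma_k$. Then $xg'(x)^2$ is continuous on $[0,\infty)$ and grows at most polynomially. By (28), (A3) and Parseval's identity,

$$|\nabla\operatorname{tr}g(W)|^2\longrightarrow\frac2\pi\int_0^\pi\Big(\frac{\mathrm d}{\mathrm dt}g(x(t))\Big)^2\mathrm dt=4\sum_{k\ge1}k^2b_k^2\qquad\text{in }L^2. \tag{30}$$

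In particular, $\|\nabla\operatorname{tr}\Gamma_k(W)\|_2^2\to4k^2$. The highest chaos component of $\operatorname{tr}\Gamma_k(W)$ is $(c/c_0)^{k/2}Y_k$. By (A1) and lemma 4, $\|\nabla Y_k\|_2^2=4k\,\mathbb E[Y_k^2]\to4k^2$, so this component accounts for the whole limit. Orthogonality gives $\|\nabla(\operatorname{tr}\Gamma_k(W)-Y_k)\|_2\to0$. Hypercontractivity gives the same in $L^4$.

Now apply (30) to $g=x\ln x-\sum_{k=1}^Ka_k\Gamma_k$, and lemma 3 to $h=T-\sum_{k=1}^Ka_kY_k$. This yields

$$\limsup\;\frac1\theta\,\Big\|\Delta_UT-\sum_{k=2}^Ka_k\Delta_UY_k\Big\|_2^2\le144\sum_{k>K}k^2a_k^2. \tag{31}$$

By (29), the right-hand side tends to zero as $K\to\infty$. By lemma 4, the finite sum has second moment $2c_0\sum_{k=2}^Kw_k(c_0)\epsilon_k+o(\theta)$. The bounds (29) and $|\epsilon_k|\le k^2\theta$ allow us to let $K\to\infty$ and to replace $c_0$ by $c$. We obtain

$$\mathbb E[(\Delta_UT)^2]=2c\sum_{k\ge2}w_k(c)\,\epsilon_k+o(\theta).$$

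By lemma 5 and the same domination, the sum is at least $(\Phi_{c_0}(1)/2-o(1))\,\theta$. This proves (27).

**The case $c_0=0$.** Here $m$ may stay bounded. Lemma 2 gives $\epsilon_2\sim\theta$. Take $g(x)=x\ln x-(x-1)-(x-1)^2/2$. By (22),

$$\Delta_UT=\frac c2\,\Delta_UY_2+\Delta_U\operatorname{tr}g(W).$$

On $[0,\infty)$, the function $xg'(x)^2$ is at most a constant times $(x-1)^4$. Hence (28) and (A4) give $\|\nabla\operatorname{tr}g(W)\|_4^2=O(c^3)$. By lemma 3,

$$\Big\|\Delta_UT-\frac c2\Delta_UY_2\Big\|_2^2=O(c^3\theta). \tag{32}$$

Since $\mathbb E[(\Delta_UY_2)^2]=4\epsilon_2$ exactly, we get $\mathbb E[(\Delta_UT)^2]\sim c^2\epsilon_2$. On the other hand, lemma 2 gives $\sum_kw_k(c)\epsilon_k=c\,\epsilon_2/2+O(c^2\theta)$. Thus (27) holds in this case too, and proposition 2 is proved.

### 3.5. Extremal gates and the Gaussian limit

We turn to corollary 1. The Haar average of $\mathbb E[(\Delta_US)^2]$ is $2\,\mathbb V[S]$. The function $e(U)$ is real analytic with Haar average one, so its zero set is null. Together with (8), this shows that both $2\,\mathbb V[S]$ and $\mathbb E[C]/(d+1)$ lie in the interval $[\inf Q,\sup Q]$.

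We may again assume that $c\to c_0$. If $c_0=0$, the preceding subsection gives $Q(U)\sim\kappa c/d$ uniformly in $U$. Since $2\Phi_c(1)\sim\Phi_c'(1)\sim c$, the claim (14) follows.

If $c_0>0$, then $\kappa\to1$. Proposition 2, lemma 5 and dominated convergence give, uniformly in $U$,

$$2\Phi_c(1)-o(1)\le d\,Q(U)\le\Phi_c'(1)+o(1).$$

For the upper end, choose gates $\mathrm e^{-\mathrm itH}$ with $t$ so small that $\theta\to0$ and $Q\sim\mathbb E[C]/(d+1)$. This is possible by (8). Lemma 4 gives $\epsilon_k/\epsilon_2\to k/2$, so $d\,Q\to\Phi_{c_0}'(1)$ for these gates.

For the lower end, note that $\int(p_2+q_2)\,\mathrm dU=1+1/d-\kappa\to0$. Hence $\int\epsilon_k\,\mathrm dU\to1$ for each $k$. Averaging (13) over $U$ gives $2d\,\mathbb V[S]\to2\Phi_{c_0}(1)$. Since $\inf Q\le2\,\mathbb V[S]$, this proves (14). The limits (15) follow from (11).

We finally prove proposition 3. Since $\kappa\ge9/20$ and $\kappa\,e(U)\le\theta\le1$, the hypothesis implies $m^2\theta\to\infty$ and $m\to\infty$. Pass to a subsequence along which $c$ and all the ratios $\epsilon_k/\theta$ converge. The limits of these ratios are positive by lemma 5.

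The chaos kernel of $Y_k$ is the symmetrization of

$$d^{-k/2}\sum X_{i_1a_1}\otimes\bar X_{i_2a_1}\otimes X_{i_2a_2}\otimes\cdots\otimes\bar X_{i_1a_k},$$

where the $X_{ia}$ and $\bar X_{ia}$ are regarded as orthonormal vectors. This tensor is a product of $2k$ maximally entangled unit vectors arranged around a cycle. Every splitting of its $2k$ factors into two nonempty groups cuts at least two of them. The matrix defined by such a splitting therefore has operator norm at most $1/m$. This bound survives symmetrization, and it survives the action of $U$ on every factor.

Consequently, the kernel $f_k$ of $\theta^{-1/2}\Delta_UY_k$ has operator norm at most $2/(m\sqrt\theta)$ under every such splitting. Its Euclidean norm is bounded, by lemmas 2 and 4. For $1\le j<2k$,

$$|f_k\otimes_jf_k|\le\frac{2|f_k|}{m\sqrt\theta}\longrightarrow0 .$$

By (A2), any finite family of the variables $\theta^{-1/2}\Delta_UY_k$ converges to independent Gaussians. The approximation (31) or (32) then shows that $\Delta_UT/\|\Delta_UT\|_2$ converges to a standard Gaussian. Since $r/\|r\|_2\to1$ in probability, (26) completes the proof of proposition 3.

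## 4. Conclusion and outlook

We have determined, asymptotically and uniformly over all gates, the mean square change of entanglement entropy over the Hilbert-Schmidt ensemble. Per unit of entangling power, weak gates asymptotically produce the largest change, and this extreme is set by the average capacity. The opposite extreme is set by the entropy variance.

Several points remain open. We proved (9) at finite dimensions only for $m=2$. For $m\ge3$ we have it only up to a factor $1+o(1)$, and we conjecture that this factor can be removed. We have not estimated the rate of convergence in (13), nor found the limit laws when $m^2e(U)$ stays bounded. For the Bures-Hall ensemble we treated only the infinitesimal change (7), since a general gate does not preserve that ensemble.

## Appendix A. List of standard facts

**(A1) Wiener chaos** [21]. The square integrable functions of $X$ decompose into orthogonal chaoses, each preserved by unitary maps of $\mathbb C^d$. Gradients of functions in different chaoses are orthogonal. The real coordinates have variance $1/2$, so a function $h$ in the chaos of order $j$ satisfies $\|\nabla h\|_2^2=2j\|h\|_2^2$. This implies the Poincaré inequality $\mathbb V[h]\le\frac12\|\nabla h\|_2^2$ for general $h$. A polynomial of degree at most $j$ satisfies $\|h\|_4\le3^{j/2}\|h\|_2$. The expectation of a product of two Wick products is the sum over complete pairings between their factors.

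**(A2) Gaussian limits in chaos** [22, 23]. Consider finitely many sequences of real random variables in chaoses of distinct fixed orders $\ell\ge2$, with symmetric kernels $f$ and with variances converging to positive limits. Suppose that all contractions $f\otimes_jf$, $1\le j<\ell$, tend to zero in norm. Then the variables converge jointly to independent centered Gaussians.

**(A3) Marchenko-Pastur law** [24]. Let $n\to\infty$ and $m/n\to c_0\in(0,1]$. For continuous $F$ of at most polynomial growth, $m^{-1}\operatorname{tr}F(W)\to\int F\,\mathrm d\mu$ in $L^2$. The uniform integrability needed here follows from (A4). The limiting measure satisfies $x\,\mathrm d\mu=\frac2\pi\sin^2t\,\mathrm dt$, where $x=1+c_0+2\sqrt{c_0}\cos t$ and $0<t<\pi$.

**(A4) Norm of a Wishart matrix.** For fixed $p$, we have $\mathbb E\|W-I\|_{\rm op}^p=O(c^{p/2})$ uniformly in $m\le n$. This follows by integrating the tail bound of [25, theorem 4.6.1], applied to the real $2m\times n$ matrix formed by the real and imaginary parts of $X$.
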